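# A Threshold at $n^{2/3}$ Mutations for Estimating Divergence Time Under Site-Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sequences of length $n$ differ at $r$ sites and are related by a context-dependent substitution model. We ask whether the maximum likelihood estimate of their divergence time is unique and whether it can be found. Both answers change at $r\asymp n^{2/3}$. Below this threshold the estimate is unique for every model with bounded rates and bounded interaction degree. The posterior is then within $O(r^{3/2}/n)$ in total variation of an explicit Gamma law, so no likelihood evaluation is needed. Above the threshold, reversible models with arbitrarily weak context multipliers can have order $r^{3/2}/n$ global maxima, and we determine the trade-off between the number of modes and their depth up to constants. A closed-form estimate always comes within $O(r^3/n^2)$ of the maximum log-likelihood, and improving this order is NP-hard. For contiguous contexts, uniqueness persists until $r$ is a constant fraction of $n$. We also remove a logarithmic factor from the posterior concentration bound of Mathews and Schmidler.

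## 1. Introduction

### 1.1. Problem

Let a sequence in $\mathscr A^n$, with $|\mathscr A|=a\ge2$, evolve by single-site substitutions. In state $\mathbf z$, site $i$ changes to $b\ne z_i$ at a known rate $\tilde\gamma_i(b;\mathbf z)$ that depends only on the letters in a *context* $\mathcal C_i\ni i$. Contexts may be contiguous, as in CpG models [9], or scattered along the sequence, as in models of protein structure [16]. Write $\tilde{\mathbf Q}$ for the generator. Given an ancestor $\mathbf x$ and a descendant $\mathbf y$ at Hamming distance $r$, the likelihood of the divergence time is
$$L(T)=(e^{T\tilde{\mathbf Q}})_{\mathbf x,\mathbf y}.$$

Mathews and Schmidler [13] approximate $L(T)$ by importance sampling when $r\le n^{1/2}$ and $T=O(r/n)$. Their cost is exponential in $r$, and they trace it to the unknown *order* of the observed mutations. Their sequential Monte Carlo method [14] is exponential only in the size of the largest island of interacting mutations. One purpose of both algorithms is to be called repeatedly by a routine that optimizes or samples $T$. We ask what that routine will encounter. *Can uncertainty about the order of the mutations split the likelihood into several peaks, and how many mutations does this take?*

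For independent sites, the likelihood of one branch length has at most one stationary point under the simplest models [4, 8]. Dinh and Matsen [4] show that this fails under the Kimura model for a branch inside a suitably chosen tree. Multiple maxima also occur when several branch lengths vary [2, 19], and maximizing over trees is NP-hard [3, 17]. For dependent sites, Falconnet [7] gives consistent frequency-based estimators of $T$ in a solvable class of neighbor-dependent models. The closest general result is [15]: if $r\le cn/\log n$, the posterior concentrates on $T=O((r/n)\log n)$. Removing this logarithm is left open there and is raised again in [13]. We know of no earlier bound on the number of maxima for general dependent-site models.

We show that the answer is governed by $r^3/n^2$. When this quantity is small, there is one peak and it has an explicit shape. When it is large, two sequences and a single parameter suffice to produce many global maxima and NP-hardness, even though $r/n$ may tend to zero.

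Section 2 sets up notation, Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open. Appendix A bounds the unobserved mutations, and Appendix B constructs a model with two competing classes of orderings.

## 2. Background and Notation

### 2.1. Notation

The *interaction graph* joins two distinct sites when they lie in a common context.

**Assumption 1.** All substitution rates lie in $[\gamma_-,\gamma_+]\subset(0,\infty)$, and the interaction graph has maximum degree at most $D$.

This assumption is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,D,\gamma_\pm$ and may change from line to line.

Let $\mathcal S=\{i:x_i\ne y_i\}$, $r=|\mathcal S|$ and $\rho=r/n$. An *island* is a connected component of $\mathcal S$ in the interaction graph, and $r_\star$ is the largest island size. This is essentially the parameter of [14]. Let $\tilde\gamma_i(\cdot;\mathbf z)=\sum_{b\ne z_i}\tilde\gamma_i(b;\mathbf z)$, and define
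$$\Lambda=\sum_i\tilde\gamma_i(\cdot;\mathbf x),\qquad \hat T=r/\Lambda,\qquad \ell(s)=\log L(e^s).$$
Thus $\hat T\asymp\rho$, and $\hat T$ is computable in linear time. We write $\eta_0$ for a prior on $T$ and $\eta$ for the posterior.

### 2.2. Endpoint-Conditioned Paths

Rescale time to $[0,1]$. A path $\mathcal P=(\mathbf x(t))_{0\le t\le1}$ from $\mathbf x$ to $\mathbf y$ has $m_i$ jumps at site $i$, of which $X_i=m_i-\mathbb 1(i\in\mathcal S)$ are *extra*. Put
$$H_i=\int_0^1\tilde\gamma_i(\cdot;\mathbf x(t))\,dt,\qquad F_i=e^{-TH_i}\prod_{t\text{ a jump time of }i}T\,\tilde\gamma_i(x_i(t);\mathbf x(t-)).$$
Both depend only on the paths at sites in $\mathcal C_i$. Then $L(T)=\int W_T\,d\nu$, where $W_T=\prod_iF_i$ and $\nu$ is the product over sites of Lebesgue measure on ordered jump times and counting measure on letters. Let $\pi_T$ have density $W_T/L(T)$, and let $\mathbb E_T$ denote its expectation.

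With $X=\sum_iX_i$ and $H=\sum_iH_i$, the weight depends on $T$ only through $T^{r+X}e^{-TH}$. Hence
$$\frac{L(Te^h)}{L(T)}=\mathbb E_T\exp\big(h(r+X)-(e^h-1)TH\big).\tag{1}$$
Paths with $j$ jumps have total weight at most $(CnT)^j/j!$, so (1) is entire in $h$ and can be differentiated under the expectation. At $T=e^s$ we obtain the missing-information identities [11]
$$\ell'(s)=r+\mathbb E_T[X-TH],\qquad \ell''(s)=-T\,\mathbb E_TH+\operatorname{Var}_T(X-TH).\tag{2}$$
Each jump changes the total exit rate by at most a constant. Therefore
$$cn\le H\le Cn,\qquad |H-\Lambda|\le C(r+X),\qquad \ell''(s)\ge-CnT.\tag{3}$$

## 3. Main Results

Our first result locates the likelihood and describes the posterior.

**Theorem 1.** *There are constants $\rho_0,T_0\in(0,1)$ such that the following hold whenever $1\le r\le\rho_0n$.*

*(a) The maximum of $L$ is attained, and only in $(0,T_0)$. Every stationary point $T\in(0,T_0]$ satisfies $|\log(T/\hat T)|\le Cr/n$. Moreover,*
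$$L(\hat T)\ge e^{-Cr^3/n^2}\max L.$$

*(b) Let $J=[\hat T,2\hat T]$. For $Cr/n\le t\le T_0$ we have $\sup_{T\ge t}L(T)\le e^{-cnt}\inf_JL$. Consequently $\eta(T>t)\le e^{-cnt}/\eta_0(J)$.*

*(c) Suppose $\eta_0$ has a density whose logarithm is Lipschitz on $(0,1]$. Then, with $C$ depending also on $\eta_0$,*
$$\|\eta-\mathrm{Gamma}(\text{shape }r+1,\ \text{rate }\Lambda)\|_{\rm TV}\le C\,r^{3/2}/n.$$

Part (b) is the bound of [15] with the logarithm removed from both the conclusion and the range of $r$. In the regime $r\le n^{1/2}$ of [13, 14], part (c) gives the posterior to within $O(n^{-1/4})$ in linear time, however large the islands are.

**Theorem 2.** *Let $1\le r\le\rho_0n$, with $\rho_0$ sufficiently small. Then $L$ has exactly one stationary point in $(0,T_0]$, and hence a unique global maximum, in each of the following cases.*

*(a) $r_\star\le c\,(n/r)^2$. In particular, the conclusion holds for all sequences with $1\le r\le c\,n^{2/3}$.*

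*(b) $\mathcal C_i\subseteq[i-k,i+k]$ for all $i$. Here $\rho_0$ may depend also on $k$.*

The examples showing that (a) is sharp come from a simple family.

**Definition 1.** A *pair model* with parameter $\lambda\in(1,2]$ has alphabet $\{0,1\}$ and two kinds of sites. A *free* site $i$ flips at a constant rate $\gamma_i$. A *watcher* $i$ is attached to two free sites $v,w$ and flips at rate $\gamma_i\lambda^{\mathbb 1(z_v\ne z_w)}$.

Pair models are reversible with uniform stationary law. They have the form used in [13], a site rate times one common multiplier, if a free site is regarded as watching the same site twice.

**Theorem 3.** *(a) Let $1\le r\le\rho_0n$. Suppose $L$ has $N+1$ local maxima in $(0,T_0)$, and between each consecutive two, $\log L$ falls at least $\Delta$ below both. Then*
$$N^2\Delta\le C\,r^3/n^2.$$
*The total number of stationary points in $(0,T_0]$ is at most $C(1+r^3/n^2)$.*

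*(b) For each $\lambda\in(1,2]$ there are $D,c,C$ with the following property. For all integers $r\le cn$ and $1\le N\le c\,r^{3/2}/n$, there are a pair model on $n$ sites of degree at most $D$ and sequences at distance $r$ for which $L$ has at least $N+1$ global maxima, separated as in (a) with*
$$N^2\Delta\ge c\,r^3/n^2.$$
*In these examples $|\log\gamma_i|\le Cr/n$ for all $i$, and $r_\star\le CN(n/r)^2$.*

Taking $N=1$ shows that both thresholds in Theorem 2(a) are sharp up to constants. Our last result shows that no efficient estimator improves the orders of accuracy that Theorem 1(a) gives for $\hat T$.

**Theorem 4.** *For every rational $\lambda>1$ sufficiently close to $1$ there are $D,c,C$ with the following property. Let $n(r)\ge Cr$ be polynomially bounded and computable in polynomial time. On pair models with $\gamma_i\equiv1$, degree at most $D$ and $n=n(r)$, it is NP-hard to output a rational $T$ meeting any one of these requirements:*

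1. *$L(T)\ge e^{-cr^3/n^2}\max L$;*
2. *$|\log(T/T')|\le cr/n$ for some maximizer $T'$ of $L$;*
3. *$1/4\le\eta((0,T])\le3/4$ under the $\mathrm{Exp}(1)$ prior, provided $r^3\ge Cn(r)^2$ for all large $r$.*

Thus maximizing $L$ within a constant factor takes linear time when $r=O(n^{2/3})$. It is NP-hard when $r\asymp n^{\alpha}$ for any fixed $\alpha\in(2/3,1)$.

**Remark 1.** Theorems 3(b) and 4 extend to every alphabet size. Our examples have $\mathbf y=(1,\dots,1)$. Split the letter $0$ into $a-1$ letters, divide each rate $1\to0$ equally among them, and let them interchange at rate $1$. The new chain is reversible and lumps onto the binary chain, so $L$ is unchanged.

## 4. Proofs of Main Results

### 4.1. Approach

At $T\asymp r/n$, the first term of $\ell''$ in (2) is of order $-r$. Reordering the observed mutations changes $H$ by at most order $r$, so the ordering contributes at most order $T^2r^2=r^4/n^2$ to the variance. The two are comparable when $r^3\asymp n^2$. For the upper bounds we must also control the extra jumps. For the lower bounds we need orderings whose law has two coexisting phases.

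The *skeleton* of a path is the vector $u\in[0,1]^{\mathcal S}$ of last jump times at the mutated sites. Its ordering is the permutation studied in [13]. We identify $u$ with the path that jumps from $x_i$ to $y_i$ at time $u_i$ and has no extra jumps. Let $\Phi(u)$ be the product of the $r$ substitution rates along that path. Note that
$$|H(\mathcal P)-H(u)|\le CX.\tag{4}$$
Put $\varepsilon_i=T$ for $i\in\mathcal S$ and $\varepsilon_i=T^2$ otherwise.

**Lemma 1.** *There is $T_0\in(0,1)$ such that the following hold for all $\mathbf x,\mathbf y$ and $T\le T_0$.*

*(a) The image of $W_T\,d\nu$ under the skeleton map has density $T^r\Phi(u)e^{-TH(u)}\Psi_T(u)$, where $1\le\Psi_T\le\exp(C\sum_i\varepsilon_i)$.*

*(b) For every set $I$ of sites, $\ \mathbb E_T\prod_{i\in I}(e^{X_i}-1)\le\prod_{i\in I}(C\varepsilon_i)$.*

*If $a=2$, both statements also hold with $\varepsilon_i=T^2$ for all $i$.*

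The proof is in Appendix A. Part (b) is a local, dependent-site counterpart of the moment generating function bound that [13] proves for independent sites.

### 4.2. Proof of Theorem 1

Lemma 1 gives $\mathbb E_TX\le C(rT+nT^2)$. By (2) and (3),
$$|\ell'(s)-(r-\Lambda T)|\le C_1T(r+\Lambda T),\qquad T=e^s\le T_0.\tag{5}$$
Decrease $T_0$ so that $C_1T_0\le1/4$. Then
$$\ell'>0\ \text{ for }T\le\hat T/2,\qquad \ell'\le-\Lambda T/8\ \text{ for }2\hat T\le T\le T_0.\tag{6}$$

To treat large times, let $\mathbf x'$ be any sequence, at distance $r'$ from $\mathbf y$. If $T_0$ is small enough, Lemma 1(a) gives
$$(e^{T_0\tilde{\mathbf Q}})_{\mathbf x',\mathbf y}\le(\gamma_+T_0e^{CT_0})^{r'}e^{-\gamma_-nT_0+CnT_0^2}\le e^{-\gamma_-nT_0/2}.$$
By the Markov property, $L(T)$ obeys the same bound for all $T\ge T_0$. We now fix $T_0$. For $\rho_0$ small,
$$\inf_JL\ge(\gamma_-\hat T)^re^{-Cr}\ge e^{-\gamma_-nT_0/4},\qquad\text{so}\qquad \sup_{T\ge T_0}L(T)\le e^{-\gamma_-nT_0/4}\inf_JL.\tag{7}$$

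**Part (a).** The first claim follows from (6) and (7). By (6), a stationary point in $(0,T_0]$ lies in $[\hat T/2,2\hat T]$. Then (5) gives $|1-T/\hat T|\le C\rho$. On this interval $\ell''\ge-Cr$, by (3). Taylor expansion at a maximizer gives $\log L(\hat T)\ge\log\max L-Cr\rho^2$.

**Part (b).** By (5), $|\ell'|\le2r$ on $J$. Integrating (6) gives
$$L(T)\le e^{3r-\Lambda t/8}\inf_JL\qquad\text{for }2\hat T\le t\le T\le T_0.$$
Together with (7), this proves the likelihood bound for $t\ge C\rho$. The posterior bound follows from Bayes' rule.

**Part (c).** We may assume that $r^3\le n^2$ and that $n$ is large, since otherwise the claim is trivial. Let $\Gamma$ be the stated Gamma law. Then $d\eta/d\Gamma\propto e^{\xi}$, where
$$\xi(T)=\psi(T)-\psi(\hat T),\qquad \psi(T)=\log\big(\eta_0(T)L(T)T^{-r}e^{\Lambda T}\big).$$
Put $v=\Lambda T$ and $q=(v-r)^2/(r+v)$. Integrating (5) and using the assumption on the prior gives, for $T\le T_0$,
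$$|\xi|\le C_2(r+v)|v-r|/n=C_2\,q^{1/2}(r+v)^{3/2}/n.$$
If $v\le3r$, this is at most $q/4+C$. If $v\ge3r$, then $q\ge|v-r|/2$, so $|\xi|\le q/4$ provided $T\le T_1$, where $T_1\le T_0$ is a sufficiently small constant.

Since $v-r-r\log(v/r)\ge q/2$, Stirling's bound shows that the density of $v$ under $\Gamma$ is at most $r^{-1/2}e^{-q/2}$. Using $|e^\xi-1|\le|\xi|e^{|\xi|}$, we obtain
$$\int_0^{T_1}|e^\xi-1|\,d\Gamma\le\frac{C}{n\sqrt r}\int_0^\infty(r+v)|v-r|e^{-q/4}\,dv\le\frac{Cr^{3/2}}n.$$
For the last step, substitute $v=r+w\sqrt r$ and use $r+v\le r(2+|w|)$ and $q\ge w^2/(2+|w|)$.

Hence the two laws conditioned on $T\le T_1$ are within $Cr^{3/2}/n$ in total variation. Each gives mass at most $Ce^{-cn}$ to $T>T_1$. For $\Gamma$ this follows from the density bound, and for $\eta$ from (b) and $\eta_0(J)\ge c/n$. ∎

### 4.3. Proof of Theorem 2

Let $Y_i=X_i-TH_i$ and $Y=\sum_iY_i$. By (2), (3) and (6), it suffices to show that $\operatorname{Var}_T(Y)/r$ is below a sufficiently small constant for all $T\in[\hat T/2,2\hat T]$.

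Take two independent paths from $\pi_T$, and use primes for the second. Put $\omega_i=X_i+X_i'+T\,\mathbb 1(i\in\mathcal S)$. Expanding products and applying Lemma 1(b) gives
$$\mathbb E\prod_{i\in I}\omega_i\le\prod_{i\in I}(C\varepsilon_i),\qquad \mathbb E\,\omega_i^2\le C\varepsilon_i,\qquad \mathbb E|Y_i|^3\le C\varepsilon_i.\tag{8}$$

**Part (a).** We use the swapping argument of disagreement percolation [21]. Call $i$ *open* if $\omega_i>0$, and call the components of open sites in the interaction graph *clusters*. The two paths agree at every site that is not open. Each context is a clique, so it meets at most one cluster. Hence
$$Y-Y'=\sum_{\text{clusters }K}Z_K,\qquad Z_K=\sum_{i:\,\mathcal C_i\cap K\ne\emptyset}(Y_i-Y_i'),\qquad |Z_K|\le C\sum_{i\in K}\omega_i.$$
The last bound uses $\omega_i\ge T$ at open sites.

Exchanging the two paths on one cluster $K$ preserves the open set and the product weight. It reverses the sign of $Z_K$ and leaves the other terms fixed. The cross terms in $\mathbb E(Y-Y')^2$ therefore vanish, and
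$$\operatorname{Var}_TY\le C\sum_{i,j}\mathbb E\big[\omega_i\omega_j\,\mathbb 1(i,j\text{ lie in one cluster})\big].$$

Call two sites *linked* if they are joined in the interaction graph by a path whose interior lies in $\mathcal S$. Each site is linked to at most $Cr_\star$ others. If $i\ne j$ lie in one cluster, there are distinct sites $i,i_1,\dots,i_l,j$, with $l\ge0$, such that consecutive ones are linked and each $i_t$ is open and outside $\mathcal S$. In particular $\omega_{i_t}\ge1$. Summing (8) over these sequences gives
$$\operatorname{Var}_TY\le C\sum_i\varepsilon_i\Big(1+r_\star T\sum_{l\ge0}(Cr_\star T^2)^l\Big)\le Cr(\rho+r_\star\rho^2)$$
when $r_\star\rho^2$ is small. This proves (a). The special case follows from $r_\star\le r$.

**Part (b).** We may take $k\ge1$. There is a constant $\kappa\in(0,1)$ with
$$\kappa^{m_i+1}\le F_i/(T\gamma_+)^{m_i}\le1.$$
We introduce auxiliary variables in the manner of [6]. Given the path, *mark* each site $i$ independently with probability $\kappa^{m_i+1}(T\gamma_+)^{m_i}/F_i$. The joint density of the path and the marks is a product of local factors. The factor at a marked site is $\kappa^{m_i+1}(T\gamma_+)^{m_i}$, which involves no other site.

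A *barrier* is an interval of $2k$ sites that are marked in both copies. Exchanging the paths and marks to the right of a barrier's midpoint preserves the product weight and the set of barriers. If the barrier lies strictly between $i<j$, the exchange fixes $Y_i-Y_i'$ and negates $Y_j-Y_j'$. Using the leftmost such barrier, we get
$$2\operatorname{Cov}_T(Y_i,Y_j)=\mathbb E\big[(Y_i-Y_i')(Y_j-Y_j')\,\mathbb 1(\text{no barrier between }i\text{ and }j)\big].$$

Given the paths, an interval of $2k$ sites with no extra jump in either copy is a barrier with probability at least $p=\kappa^{8k}$. By (8), the probability that none of $l$ disjoint intervals $I_1,\dots,I_l$ of length $2k$ is a barrier is at most
$$\mathbb E\prod_{t=1}^l\Big(1-p+\sum_{i\in I_t}\omega_i\Big)\le(1-p+CT)^l\le(1-p/2)^l.$$
Hölder's inequality and (8) now give
$$\operatorname{Var}_TY\le C\sum_{i,j}(\varepsilon_i\varepsilon_j)^{1/3}e^{-c|i-j|}\le C\sum_i\varepsilon_i^{2/3}\le Cr\rho^{1/3}.\qquad∎$$

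### 4.4. Proof of Theorem 3

**Part (a).** By Theorem 1, all stationary points lie in a log-time interval of length $C\rho$, on which $\ell''\ge-Cr$. Taylor expansion at a local maximum shows that consecutive maxima in the statement are at least $c\sqrt{\Delta/r}$ apart. Hence $N^2\Delta\le Cr\rho^2$.

For the total count we use Jensen's formula, as is done for Gaussian mixtures in [5]. By Theorem 2 we may assume $r\rho^2\ge c$. Let $M(z)=L(\hat Te^z)/L(\hat T)$. By (5), there is a constant $R$ such that all stationary points in $(0,T_0]$ have $|z|\le R\rho$ and
$$|M'(R\rho)|\ge r\rho\,e^{-Cr\rho^2}\ge c\rho^{-1}e^{-Cr\rho^2}.$$
For complex $|z|\le6R\rho$, equations (1) and (3) and Lemma 1(b) give
$$|M(z)|\le e^{Cr\rho^2}\,\mathbb E_{\hat T}e^{C\rho X}\le e^{Cr\rho^2}(\mathbb E_{\hat T}e^X)^{C\rho}\le e^{C'r\rho^2}.$$
By Cauchy's estimate, $|M'|\le C\rho^{-1}e^{Cr\rho^2}$ on $|z|\le5R\rho$. Jensen's formula for the discs of radii $2R\rho$ and $4R\rho$ about $R\rho$ bounds the number of zeros of $M'$ in the smaller disc by $C(1+r\rho^2)$.

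**Part (b).** Constants now depend only on $\lambda$. The following lemma, proved in Appendix B, supplies a model whose log-likelihood bends sharply upward at a prescribed time.

**Lemma 2.** *There are constants $B,D,c_1$ with the following property. For each even $m\ge2$ and each $\tau\in(0,c_1]$, there is a pair model with $\gamma_i\equiv1$, at most $Bm$ sites and degree at most $D$, together with endpoints, whose log-likelihood $g$ in log-time satisfies*
$$g(\log\tau+h)+g(\log\tau-h)-2g(\log\tau)\ge c_1h\tau m-3,\qquad0\le h\le c_1.$$

Call this model a *switch*. Take $\tau=\rho$, and let $m$ be the least even integer with $m\ge RN/\rho^2$, where $R$ is a large constant chosen below. If the constant $c$ in the theorem is small, then $BNm\le r$. So $q=\lfloor r/(BNm)\rfloor$ satisfies $qm\ge r/(2BN)$.

Consider parameters
$$-\log2=\theta_0\le\theta_1\le\dots\le\theta_N\le\theta_{N+1}=\log2.$$
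For each $1\le j\le N$, form a group of $q$ independent switches with all rates multiplied by $e^{-\theta_j}$. The groups use at most $r$ sites. Add free sites of rate $1$ so that there are $n$ sites in all, exactly $r$ of them mutated. Let $\ell_\theta(z)$ be the log-likelihood at $T=\rho e^z$. It is jointly continuous in $(\theta,z)$. All rates lie in $[1/2,4]$ and $\Lambda=n+O(r)$, so Theorem 1 places every maximizer in $|z|\le C\rho<\log2$.

We first show that each $\theta_j$ lies in a valley. Apply Lemma 2 to group $j$, and apply (3) to the model formed by all the other sites. For small $h>0$,
$$\ell_\theta(\theta_j+h)+\ell_\theta(\theta_j-h)-2\ell_\theta(\theta_j)\ge q(c_1h\rho m-3)-C_3rh^2.$$
Take $h=c_2\rho/N$ with $c_2=c_1/(8BC_3)$, and choose $R\ge6/(c_1c_2)$. Then $c_1h\rho m\ge6$, and the right side is at least
$$\frac{c_1h\rho r}{4BN}-C_3rh^2=\frac{c_1c_2}{8B}\cdot\frac{r\rho^2}{N^2}=:2\Delta.$$
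Consequently, for every $\theta$,
$$\ell_\theta(\theta_j)\le\max\ell_\theta-\Delta,\qquad1\le j\le N.\tag{9}$$

It remains to choose $\theta$ so that the peaks have equal height. We use an argument familiar from envy-free division of an interval [20]. The parameters form a simplex whose barycentric coordinates are proportional to $\theta_{j+1}-\theta_j$, $0\le j\le N$. The Knaster–Kuratowski–Mazurkiewicz lemma [10] states that closed sets $\mathcal K_0,\dots,\mathcal K_N$ have a common point if every point of the simplex belongs to some $\mathcal K_j$ for which its $j$th coordinate is positive.

Let $\mathcal K_j$ be the set of $\theta$ for which $[\theta_j,\theta_{j+1}]$ contains a global maximizer of $\ell_\theta$. These sets are closed by continuity. The hypothesis holds because the intervals of positive length cover $[-\log2,\log2]$. At a common point, all $N+1$ intervals contain global maximizers. By (9), these maximizers are distinct and are separated by valleys of depth at least $\Delta$.

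Each of $\theta_1,\dots,\theta_N$ lies between two maximizers, so $|\theta_j|\le C\rho$. Finally, $r_\star\le Bm\le CN/\rho^2$. ∎

### 4.5. Proof of Theorem 4

We first record the skeleton law of a pair model with $\gamma_i\equiv1$ on $n'$ sites. Put $\beta=\lambda-1$ and $\mathbf y=(1,\dots,1)$. Suppose the set $V$ of free sites consists of mutated sites. Let $E_1$ and $E_0$ be the multisets of pairs attached to mutated and unmutated watchers, respectively. For $e=\{v,w\}$, put $\delta_e=|u_v-u_w|$, the time during which $v$ and $w$ disagree in the skeleton. Then
$$H(u)=n'+\beta\sum_{e\in E_0\uplus E_1}\delta_e.\tag{10}$$
Integrating out the watchers' jump times in Lemma 1(a) shows that, under $\pi_T$, the vector $(u_v)_{v\in V}$ has density proportional to
$$\Psi(u)\,e^{-TH(u)}\prod_{e\in E_1}(1+\beta\delta_e),\qquad1\le\Psi\le e^{Cn'T^2}.\tag{11}$$

For a multigraph $G=(V,E)$ of maximum degree three, let $\mathrm{mc}(G)$ be its maximum cut size, and put
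$$\sigma(u)=\sum_{e\in E}\delta_e,\qquad w(u)=\prod_{e\in E}(1+\beta\delta_e).$$
Since $\sigma$ is the average over $t\in[0,1]$ of the size of the cut defined by $\{v:u_v\le t\}$, we have $\sigma\le\mathrm{mc}(G)$.

**Lemma 3.** *For each $\mu>0$ there is an integer $d\ge2$, independent of $G$, such that the law $Q$ on $[0,1]^V$ with density proportional to $w^d$ satisfies*
$$Q\big(\log w\le\mathrm{mc}(G)\log\lambda-\mu|V|\big)\le e^{-2|V|}.$$

*Proof.* Consider the cube of side $1/d$ at a corner of $[0,1]^V$ that represents a maximum cut. On this cube each cut edge has $\log(1+\beta\delta_e)\ge\log\lambda-2/d$. Hence $\int w^d\ge d^{-|V|}e^{-3|V|}\lambda^{d\,\mathrm{mc}(G)}$. The probability in question is therefore at most $(de^{3-d\mu})^{|V|}$, and we take $d$ large. ∎

By [1], there are rationals $0<\alpha_0<\alpha_1<1$ for which it is NP-hard to distinguish
$$\text{NO: }\ \mathrm{mc}(G)\le\alpha_0|E|\qquad\text{from}\qquad\text{YES: }\ \mathrm{mc}(G)\ge\alpha_1|E|$$
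on graphs of maximum degree three. We may assume that $G$ is large and has no isolated vertices, so $|V|\le2|E|$. Put $\alpha=(\alpha_0+\alpha_1)/2$ and $\kappa=(\alpha_1-\alpha_0)/4$. Let $\beta\le\kappa/2$, and take $d$ from Lemma 3 with $\mu=\beta^2/4$.

Use one mutated free site per vertex and $d$ mutated watchers per edge, so that $r=|V|+d|E|$. Add $n(r)-r$ unmutated free sites. Then $\Lambda=n$ and $\hat T=\rho$. The constant $C$ in the theorem makes $\rho$ as small as we need.

Let $T\le2\rho$. Apply (11) to the $r$ mutated sites. The density of $(u_v)_{v\in V}$ with respect to $Q$ is at most $e^{CrT}\le e^{|V|}$. We have $\log w\le\beta\sigma$ and $\log\lambda\ge\beta-\beta^2/2$, so Lemma 3 gives $\sigma\ge\mathrm{mc}(G)-\beta|E|$ with probability at least $1-e^{-|V|}$. Thus
$$\text{NO: }\ \mathbb E_T\sigma\le(\alpha-\kappa)|E|,\qquad\text{YES: }\ \mathbb E_T\sigma\ge(\alpha+\kappa)|E|.\tag{12}$$

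Each added site contributes the factor $e^{-T}\cosh T$ to $L$. On the mutated sites, the binary case of Lemma 1 gives $\mathbb E_TX\le CrT^2$. Combining (2), (4) and (10), we obtain for $T=e^s\le2\rho$
$$\ell'(s)=b(T)+\beta dT\big(\alpha|E|-\mathbb E_T\sigma\big)+O(rT^2),$$
where
$$b(T)=r-nT+nT^2-\alpha\beta d|E|T.$$
By (12), there is $c_3>0$ such that $\ell'\ge b(T)+c_3rT$ in the NO case and $\ell'\le b(T)-c_3rT$ in the YES case.

Define the rational number
$$T_*=\rho+\rho^2\big(1-\alpha\beta d|E|/r\big).$$
Then $b(T_*)=O(r\rho^2)$. Also $-2n\le b'<0$ on $(0,2\rho]$, and $b\ge r/3$ on $(0,\rho/2]$. Using (6) for $T\ge2\rho$, we obtain a constant $c_4>0$ such that
$$\begin{aligned}\text{NO: }&\quad\ell'\ge c_4r\rho&&\text{for }0<T\le T_*e^{c_4\rho},\\ \text{YES: }&\quad\ell'\le-c_4r\rho&&\text{for }T_*e^{-c_4\rho}\le T\le T_0.\end{aligned}\tag{13}$$

In the NO case, all maximizers exceed $T_*e^{c_4\rho}$, and every $T\le T_*$ has $L(T)\le e^{-c_4^2r\rho^2}\max L$. In the YES case, all maximizers are below $T_*e^{-c_4\rho}$, and every $T\ge T_*$ satisfies the same likelihood bound; here (7) covers $T\ge T_0$. So, for $c$ small, comparing an output for requirement 1 or 2 with $T_*$ decides the instance.

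For requirement 3, the posterior log-density of $s=\log T$ is $\ell(s)+s-e^s$ up to a constant. When $r\rho^2$ is large, its derivative satisfies (13) with slope $c_4r\rho/2$. Translating $s$ by $c_4\rho$ shows that $\eta((0,T_*])$ in the NO case, and $\eta([T_*,T_0])$ in the YES case, is at most $e^{-c_4^2r\rho^2/2}<1/8$. Theorem 1(b) gives $\eta(T>T_0)<1/8$. Comparison with $T_*$ again decides the instance. ∎

## 5. Conclusion

The unknown order of the mutations makes the likelihood expensive to approximate by the methods of [13, 14]. When $r=o(n^{2/3})$, it has no effect on inference for $T$ in the limit. Beyond that scale it can create many maximum likelihood estimates and make even a posterior median NP-hard to locate. At small $r/n$, multiple maxima require both non-contiguous contexts and an island of size at least $c(n/r)^2$.

We have not optimized constants. The examples are worst-case constructions, and their interaction degree, although bounded, is large. We make no claim about stationary points beyond $T_0$, where the likelihood is exponentially smaller than its maximum.

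Two questions remain open. If arbitrarily shallow modes are counted, Theorem 3 places their largest possible number between the orders $r^{3/2}/n$ and $r^3/n^2$, and we have not closed this gap. We also do not know whether the threshold moves when the context multipliers are estimated jointly with $T$.

## Appendix A. Bounds on Extra Jumps

**Proof of Lemma 1.** The argument is of Peierls type. Call a site *active* if $X_i>0$. Let $K$ be a union of connected components of the active set in the interaction graph. Let $\mathcal P^K$ be obtained from $\mathcal P$ by replacing the path at each site of $K$ by its skeleton.

The factor $F_i$ can change only if $i$ is in $K$ or adjacent to $K$. There are at most $(D+1)|K|$ such sites, and each has at most one jump in $\mathcal P^K$. For each of them and for $T\le1$,
$$F_i(\mathcal P)\le A\,(T\gamma_+)^{X_i}F_i(\mathcal P^K),\qquad A=(\gamma_+/\gamma_-)e^{a\gamma_+}.$$
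The neighbors of $K$ outside $K$ have $X_i=0$. Hence
$$W_T(\mathcal P)\le W_T(\mathcal P^K)\prod_{i\in K}A^{D+1}(T\gamma_+)^{X_i}.$$

Given $\mathcal P^K$, the choices of $l$ deleted jumps at a site have measure at most $a^l/l!$. Here $l\ge1$, and $l\ge2$ if $i\notin\mathcal S$ or $a=2$. Summing over the allowed values of $l$,
$$A^{D+1}\sum_l\frac{(ea\gamma_+T)^l}{l!}\le C\varepsilon_i.$$
Now fix $K$ and $\mathcal P^K$, and integrate over the deleted jumps. We obtain
$$\int e^{\sum_{i\in K}X_i}\,W_T(\mathcal P)\le W_T(\mathcal P^K)\prod_{i\in K}(C\varepsilon_i).\tag{14}$$

For (a), take $K$ to be the whole active set and sum (14) over $K$. This gives $\Psi_T\le\prod_i(1+C\varepsilon_i)$. The term $K=\emptyset$ gives $\Psi_T\ge1$.

For (b), let $I\neq\emptyset$. The product vanishes unless every site of $I$ is active. In that case let $K$ be the union of the active components that meet $I$. Integrating (14) over $\mathcal P^K$ shows that each possible $K$ contributes at most $\prod_{i\in K}(C\varepsilon_i)$ to the expectation.

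A breadth-first search from $I$ identifies $K$ with at most $D|K|$ membership questions. So there are at most $2^{D(|I|+j)}$ possible sets of size $|I|+j$. Since $\varepsilon_i\le T$, the expectation is at most
$$\prod_{i\in I}(2^DC\varepsilon_i)\sum_{j\ge0}(2^DCT)^j.$$
For $T_0$ small the sum is at most $2$, which proves (b). ∎

## Appendix B. Construction of the Switch

**Proof of Lemma 2.** Bipartite expanders are a standard source of two-phase gadgets for spin systems (see, for example, [18]). Here the phase records which side of the graph mutates first.

*Step 1: the model.* By [12], for every even $m$ there is a bipartite cubic multigraph on $m$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$. Each vertex set $U$ with $|U|\le m/2$ then has at least $(3-2\sqrt2)|U|/2\ge|U|/12$ boundary edges.

Let $G=(V,E)$ consist of two disjoint copies of this graph, so that $\mathrm{mc}(G)=|E|=3m$. Let $\mathcal M$ be the list of the $m$ pairs of corresponding vertices. Take $d$ from Lemma 3 with $\mu=\beta/800$.

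In the notation of Section 4.5, let $E_1$ consist of $d$ copies of each edge of $G$ together with the first $f$ pairs of $\mathcal M$. The integer $f\in\{0,\dots,m\}$ will be chosen in Step 3. Let $E_0$ consist of $d$ copies of each pair of $\mathcal M$. The model has $n'\le(4d+3)m$ sites and degree at most $4d+5$.

*Step 2: two phases.* Put
$$\Xi=\sum_{e\in E}(1-\delta_e),\qquad\zeta=\sum_{e\in\mathcal M}\delta_e,\qquad\mathcal U=\{u\in[0,1]^V:\Xi\le m/200\}.$$
Since $\log w\le3m\log\lambda-\beta\Xi/2$, Lemma 3 gives $Q(\mathcal U^c)\le e^{-4m}$. By (11), the density of $u$ under $\pi_\tau$ with respect to $Q$ is at most $2^me^{Cm\tau}$. So, for small $\tau$ and every $f$,
$$\pi_\tau(\mathcal U^c)\le e^{-3m}.\tag{15}$$

Round each $u_v$ to a nearest $b_v\in\{0,1\}$. For an edge $e=\{v,w\}$ we have $1-\delta_e\ge|u_v-b_v|+|u_w-b_w|$. Hence $\|u-b\|_1\le\Xi/3$. Also $1-\delta_e\ge1/2$ when $b_v=b_w$, so at most $2\Xi$ edges are monochromatic.

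In each copy, the monochromatic edges form the boundary of the set on which $b$ differs from a fixed proper two-coloring. By expansion, $b$ is within Hamming distance $24\Xi$ of a proper two-coloring $\chi$ of $G$. Thus $\|u-\chi\|_1\le25\Xi\le m/8$ on $\mathcal U$. Since $\zeta(\chi)\in\{0,m\}$, the set $\mathcal U$ splits into
$$\mathcal U_0=\mathcal U\cap\{\zeta\le m/8\}\qquad\text{and}\qquad\mathcal U_1=\mathcal U\cap\{\zeta\ge7m/8\}.$$
The reflection $u_v\mapsto1-u_v$ on the second copy preserves $Q$ and exchanges these two sets. So $Q(\mathcal U_0)=Q(\mathcal U_1)$. By (10), for every $f$,
$$\inf_{\mathcal U_1}H-\sup_{\mathcal U_0}H\ge\beta dm\Big(\frac78-\frac1{200}-\frac14\Big)\ge\frac{\beta dm}2.\tag{16}$$

*Step 3: balancing the phases.* Let $O_f=\pi_\tau(\mathcal U_1)/\pi_\tau(\mathcal U_0)$. For small $\tau$, (11) and (16) give
$$O_0\le e^{-\tau\beta dm/2+Cm\tau^2}\le1.$$
Using $\lambda^{\delta}\le1+\beta\delta\le e^{\beta\delta}$ for $\delta\in[0,1]$, and $\log\lambda\ge\beta/2$, we also get
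$$O_m\ge\lambda^{7m/8}e^{-\beta m/8-Cm\tau}\ge1.$$

Given the paths on $V$, the watchers are independent two-state chains. A watcher with average rate $\bar\gamma\in[1,\lambda]$ ends flipped with probability $(1-e^{-2\tau\bar\gamma})/2$. This probability varies by a factor of at most $\lambda\le2$ over all paths on $V$. Therefore $O_{f+1}\le2O_f$, and we may fix $f$ with $1\le O_f\le2$.

*Step 4: the second difference.* Lemma 1 gives $\mathbb E_\tau X\le Cm\tau^2$. By Markov's inequality, (15) and the choice of $f$, both events
$$\mathcal A_j=\{u\in\mathcal U_j,\ X\le20Cm\tau^2\},\qquad j=0,1,$$
have probability at least $1/4$. By (4) and (16), for small $\tau$ there is $H_*\in(0,Cm]$ such that $H\le H_*$ on $\mathcal A_0$ and $H\ge H_*+\beta dm/4$ on $\mathcal A_1$.

Let $r'$ be the number of mutated sites and let $s=\log\tau$. Restrict the expectation in (1) to $\mathcal A_0$ for the step $+h$, and to $\mathcal A_1$ for the step $-h$. This gives
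$$\begin{aligned}g(s+h)-g(s)&\ge-\log4+hr'-(e^h-1)\tau H_*,\\ g(s-h)-g(s)&\ge-\log4-hr'-Chm\tau^2+(1-e^{-h})\tau\big(H_*+\beta dm/4\big).\end{aligned}$$
For $0\le h\le1$, the sum of the right sides is at least
$$h\tau m\big(\beta d/8-C\tau-Ch\big)-\log16.$$
This is at least $c_1h\tau m-3$ when $\tau,h\le c_1$ and $c_1$ is small enough. ∎
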